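\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{thmnum}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\title{CUR Decompositions from a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This note gives a short proof of Hamm and Huang's characterization of exact CUR decompositions. When the chosen columns and rows have the rank of the whole matrix, the identity $U=RA^\dagger C$ is an equation between invertible maps, and all formulas in the characterization follow from the rules for ordinary inverses. No lemma, matrix factorization, or Schur complement is needed. Additionally, we give short proofs of the accompanying perturbation and sampling theorems, which avoid the perturbation theory of pseudoinverses and matrix concentration inequalities, respectively.
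\end{abstract}

\maketitle

\section{Introduction}

A low-rank data matrix is determined by a small part of itself. A few well-chosen columns and rows suffice to rebuild it, and unlike singular vectors, they keep the meaning that they had in the data. If $C$ holds the chosen columns of $A$, $R$ the chosen rows, and $U$ the entries common to both, then there are two natural ways to attempt the reconstruction. One may interpolate, which gives $CU^\dagger R$, or one may project, which gives $CC^\dagger AR^\dagger R$.

The main theorem of Hamm and Huang \cite{HH19}, published in \cite{HHPersp}, says that the two attempts succeed or fail together, that success is a rank condition, and that it brings with it formulas for $A^\dagger$ and $U^\dagger$. Earlier proofs treat these conclusions one at a time, each by its own argument. Our aim is to obtain them all at once. If $A$, $C$, and $R$ were invertible, then the theorem would amount to rearranging the equation $U=RA^{-1}C$. We show that the rank condition puts us in exactly this situation once null spaces are discarded.

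\section{Main Results}

We summarize the results here and point to their precise forms. The proof of the first is the main purpose of this note.

\subsection{Equivalences for Exact CUR Decompositions}

\begin{thmnum}[Theorem \ref{THM:Char}]\label{THM:A}
For any choice of columns $C$ and rows $R$ of a real or complex matrix $A$, repetitions allowed, with overlap $U$, each of the conditions
\[
\rank(U)=\rank(A),\qquad A=CU^\dagger R,\qquad A=CC^\dagger AR^\dagger R,\qquad A^\dagger=R^\dagger UC^\dagger
\]
is equivalent to $\rank(C)=\rank(R)=\rank(A)$, and each implies $U^\dagger=C^\dagger AR^\dagger$.
\end{thmnum}

This is the full statement of \cite[Section 2.1]{HH19}. Our proof uses only the definition of the pseudoinverse, the rank--nullity theorem, and the fact that a product has no larger rank than any of its factors.

\subsection{Perturbations and Sampling}

The other principal results of \cite{HH19} also admit brief proofs. Below, $A$ has rank $k$, and tildes mark the submatrices of a noisy observation $A+E$.

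\begin{thmnum}[Theorem \ref{THM:Pert}]\label{THM:B}
If $\rank(U)=k$, then for small $E$,
\[
\|A-\tilde C\tilde U_k^\dagger\tilde R\|=O(\|E\|)+O(\|U^\dagger\|_2\|E\|^2),
\]
with explicit constants determined by the singular vectors of $A$ and the chosen indices.
\end{thmnum}

\begin{thmnum}[Lemma \ref{LEM:Drift} and Theorem \ref{THM:Sampling}]\label{THM:C}
Draw rows and columns independently, with probabilities at least a fixed multiple of their normalized squared lengths. Then $O(\|A\|_F^2\|A^\dagger\|_2^2\log(2k/\eta))$ draws give $A=CU^\dagger R$ with probability at least $1-\eta$.
\end{thmnum}

\subsection{Layout}

Section \ref{SEC:Notation} fixes notation. Section \ref{SEC:Exact} proves Theorem \ref{THM:A}, answers a related question from \cite{HH19}, and compares the argument with earlier ones. Theorems \ref{THM:B} and \ref{THM:C} are proved in Sections \ref{SEC:Pert} and \ref{SEC:Sampling}.

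\section{Notations}\label{SEC:Notation}

Throughout, $\K$ is $\mathbb{R}$ or $\mathbb{C}$, and $A\in\K^{m\times n}$ has rank $k$. Given lists $I$ and $J$ of row and column indices, possibly with repetitions, we put $C=A(:,J)$, $R=A(I,:)$, and $U=A(I,J)$. If $P$ and $Q$ are the corresponding row and column selection matrices, then
\begin{equation}\label{EQ:PQ}
C=AQ,\qquad R=PA,\qquad U=PAQ.
\end{equation}

We write $\Nul(M)$ and $\Ran(M)$ for the null space and range of a matrix $M$. Every matrix restricts to a bijection
\[
M_0:\Nul(M)^\perp\longrightarrow\Ran(M).
\]
The Moore--Penrose pseudoinverse $M^\dagger$ is the map which equals $M_0^{-1}$ on $\Ran(M)$ and vanishes on $\Ran(M)^\perp$. This is one of its standard definitions \cite{DW}. It shows at once that $\rank(M^\dagger)=\rank(M)$, that $MM^\dagger M=M$ and $M^\dagger MM^\dagger=M^\dagger$, and that $MM^\dagger$ and $M^\dagger M$ are the orthogonal projections onto $\Ran(M)$ and $\Nul(M)^\perp$.

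The remaining notation is needed only in Sections \ref{SEC:Pert} and \ref{SEC:Sampling}, where we assume $k\geq1$. The singular values of $M$ are $\sigma_1(M)\geq\sigma_2(M)\geq\cdots$, and $M_k$ is its singular value decomposition (SVD) truncated to $k$ terms. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The symbol $\|\cdot\|$ denotes any unitarily invariant norm given, for all sizes of matrices, by one normalized symmetric gauge function of the singular values. This covers all the norms of \cite{HH19}, and such norms satisfy $\|M\|_2\leq\|M\|$ and $\|XMY\|\leq\|X\|_2\|M\|\|Y\|_2$.

\section{One Viewpoint on CUR}\label{SEC:Exact}

We give the mathematics first, and collect the attributions in Section \ref{SUBSEC:History}.

\subsection{The Exact Case}

\begin{theorem}\label{THM:Char}
For $A$, $C$, $R$, and $U$ as in \eqref{EQ:PQ}, the following conditions are equivalent:
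\begin{enumerate}[(i)]
\item $\rank(U)=\rank(A)$;
\item $A=CU^\dagger R$;
\item $A=CC^\dagger AR^\dagger R$;
\item $A^\dagger=R^\dagger UC^\dagger$;
\item $\rank(C)=\rank(R)=\rank(A)$.
\end{enumerate}
When they hold, one also has $U^\dagger=C^\dagger AR^\dagger$.
\end{theorem}

\begin{proof}
With no assumption on ranks,
\begin{equation}\label{EQ:Key}
U=P(AA^\dagger A)Q=RA^\dagger C.
\end{equation}
Each of (i)--(iv) expresses a matrix of rank $k$ as a product having $C$ or $C^\dagger$ as one factor and $R$ or $R^\dagger$ as another; for (i), the product is \eqref{EQ:Key}. Since $C$ and $R$ have rank at most $k$, each of (i)--(iv) implies (v).

Now assume (v). By dimension, the inclusions $\Ran(C)\subset\Ran(A)$ and $\Nul(A)\subset\Nul(R)$ are equalities. The factors in \eqref{EQ:Key} therefore form a chain of bijections
\[
\Nul(C)^\perp\xrightarrow{\ \ C_0\ \ }\Ran(A)\xrightarrow{\ \ A_0^{-1}\ \ }\Nul(A)^\perp\xrightarrow{\ \ R_0\ \ }\Ran(R).
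\]
Thus $U$, which vanishes on $\Nul(C)$, maps $\Nul(C)^\perp$ bijectively onto $\Ran(R)$. This proves (i), and shows that $U_0=R_0A_0^{-1}C_0$. All four of these maps are invertible, so
\[
A_0=C_0U_0^{-1}R_0=C_0C_0^{-1}A_0R_0^{-1}R_0,\qquad
A_0^{-1}=R_0^{-1}U_0C_0^{-1},\qquad
U_0^{-1}=C_0^{-1}A_0R_0^{-1}.
\]
These equations say that (ii) and (iii) hold on $\Nul(A)^\perp=\Nul(R)^\perp$, that (iv) holds on $\Ran(A)=\Ran(C)$, and that the formula for $U^\dagger$ holds on $\Ran(U)=\Ran(R)$. In each case both sides vanish on the orthogonal complement, because their rightmost factors do.
\end{proof}

\begin{remark}
The proof never uses that $P$ and $Q$ select rows and columns. Hence the theorem holds for arbitrary matrices $P$ and $Q$ of compatible sizes. In particular, repeated or rescaled columns and rows need no separate treatment.
\end{remark}

\subsection{The Approximation Case}

It is asked at the end of \cite[Section 4.3]{HH19} whether the two reconstructions can agree only when their middle factors agree, even if neither recovers $A$. The answer is yes.

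\begin{proposition}
With no assumption on ranks, $CU^\dagger R=CC^\dagger AR^\dagger R$ if and only if $U^\dagger=C^\dagger AR^\dagger$.
\end{proposition}

\begin{proof}
By \eqref{EQ:Key}, $\Nul(U)^\perp\subset\Nul(C)^\perp$ and $\Ran(U)\subset\Ran(R)$, so $C^\dagger CU^\dagger RR^\dagger=U^\dagger$. Multiplying the first equation by $C^\dagger$ on the left and $R^\dagger$ on the right thus gives the second. The converse follows by substitution.
\end{proof}

\subsection{A History}\label{SUBSEC:History}

For invertible $U$, the implication (i)$\Rightarrow$(ii) is implicit in work of Penrose \cite{Penrose}. A proof for rectangular $U$ is given in \cite{AHKS}, and the implication can also be deduced from the classical rank cancellation rules of Marsaglia and Styan \cite{MS}.

Theorem \ref{THM:Char} as a whole is due to Hamm and Huang \cite{HH19,HHPersp}. Their proof rests on five preliminary results:
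\begin{itemize}
\item the implication (i)$\Rightarrow$(ii), proved by comparing linear systems;
\item a lemma identifying four pairs of orthogonal projections;
\item a consequence of Sylvester's rank inequality;
\item the implication (v)$\Rightarrow$(i), proved from the preceding item and the SVD;
\item the identity \eqref{EQ:Key}, proved by another SVD computation.
\end{itemize}
Conditions (iii) and (iv) and the formula for $U^\dagger$ are then handled separately.

Hamm \cite[Theorem 3.1]{HammGen} later extended the characterization to generalized inverses over any field. That proof quotes (i)$\Leftrightarrow$(v) from the earlier theorem, reaches (ii) through a rank formula for generalized Schur complements, and treats the other conditions with a lemma of six projection identities. More recently, Karpowicz and Strang \cite[Theorem 4]{KS26} (see also \cite{KS23}) gave a short, SVD-free proof of the single equivalence (iv)$\Leftrightarrow$(v), for arbitrary real $P$ and $Q$, by identifying projections.

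Our ingredients all occur in these works. The identity \eqref{EQ:Key} is in \cite{HH19}, where its role in the characterization is confined to condition (iv). Comparing ranks is the usual way to prove the easy implications. Viewing a matrix as a bijection from its row space to its column space is classical \cite{DW}; it is the organizing theme of \cite{KS23,KS26}, and \cite[Figure 2]{HH19} uses it to illustrate (ii). What we add is to read \eqref{EQ:Key} itself as a chain of such bijections. This one step proves (v)$\Rightarrow$(i) and all four formulas together, so that the first four results in the list above are no longer needed, and the fifth takes one line.

\section{Perturbation Analysis for CUR Approximations}\label{SEC:Pert}

Let $\tilde C=C+E_J$, $\tilde R=R+E_I$, and $\tilde U=U+E_{I,J}$ be the submatrices of $A+E$, where $E_J=E(:,J)$, $E_I=E(I,:)$, and $E_{I,J}=E(I,J)$. Let $A=W\Sigma V^*$ be a compact SVD, with $\Sigma$ of size $k\times k$, and set
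\[
W_I=W(I,:),\qquad V_J=V(J,:),\qquad w=\|W_I^\dagger\|_2,\qquad v=\|V_J^\dagger\|_2.
\]

We use two textbook facts (see \cite{Mirsky}). Weyl's inequality states that $|\sigma_j(M)-\sigma_j(B)|\leq\|M-B\|_2$. The Eckart--Young--Mirsky theorem states that $\|M-M_k\|\leq\|M-B\|$ whenever $\rank(B)\leq k$. As in \cite{HH19}, we factor $C$ and $R$ through $U$. The saving comes from expanding $\tilde C$ and $\tilde R$ around $\tilde U$ before taking any norms.

\begin{theorem}\label{THM:Pert}
Suppose that $\rank(U)=k$ and $\|E_{I,J}\|_2<\sigma_k(U)$. Then
\begin{multline*}
\|A-\tilde C\tilde U_k^\dagger\tilde R\|\leq w\|E_I\|+v\|E_J\|+4wv\|E_{I,J}\|\\
+\frac{\bigl(\|E_J\|+w\|E_{I,J}\|\bigr)\bigl(\|E_I\|+v\|E_{I,J}\|\bigr)}{\sigma_k(U)-\|E_{I,J}\|_2}.
\end{multline*}
\end{theorem}

\begin{proof}
Since $U=W_I\Sigma V_J^*$ has rank $k$, both $W_I$ and $V_J$ have independent columns. Hence $X=WW_I^\dagger$ and $Y=(VV_J^\dagger)^*$ satisfy
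\[
C=XU,\qquad R=UY,\qquad A=XUY,\qquad \|X\|_2=w,\qquad\|Y\|_2=v.
\]
Consequently $\tilde C=X\tilde U+S$ and $\tilde R=\tilde UY+T$, where $S=E_J-XE_{I,J}$ and $T=E_I-E_{I,J}Y$. Put $G=\tilde U_k^\dagger$. The SVD of $\tilde U$ shows that $\tilde UG\tilde U=\tilde U_k$, and that $\tilde UG$ and $G\tilde U$ are orthogonal projections. Multiplying out gives
\[
\tilde CG\tilde R-A=X(\tilde U_k-U)Y+X(\tilde UG)T+S(G\tilde U)Y+SGT,
\]
whose norm is at most $wv\|\tilde U_k-U\|+w\|T\|+v\|S\|+\|G\|_2\|S\|\|T\|$. By the two facts above,
\[
\|\tilde U_k-U\|\leq\|\tilde U_k-\tilde U\|+\|E_{I,J}\|\leq2\|E_{I,J}\|,\qquad
\|G\|_2\leq\frac{1}{\sigma_k(U)-\|E_{I,J}\|_2}.
\]
Inserting these bounds, along with $\|S\|\leq\|E_J\|+w\|E_{I,J}\|$ and $\|T\|\leq\|E_I\|+v\|E_{I,J}\|$, completes the proof.
\end{proof}

\begin{remark}
The theorem in \cite[Section 5]{HH19} assumes $\rank(U)=k$ and $\sigma_k(U)>2\mu\|E_{I,J}\|$, where $\mu\in[1,3]$ comes from Stewart's perturbation theorem for pseudoinverses. Under these hypotheses,
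\[
\frac{1}{\sigma_k(U)-\|E_{I,J}\|_2}\leq\frac{\|U^\dagger\|}{1-2\mu\|U^\dagger\|_2\|E_{I,J}\|},
\]
and Theorem \ref{THM:Pert} implies the bound given there term by term, once $E_I$ and $E_J$ are interchanged in that bound. The later version \cite[Theorem 4.6]{HHPert} has this corrected pairing. The correction is necessary: for $I=J=\{1\}$, $t>0$, and
\[
A=\begin{bmatrix}1&0\\1&0\end{bmatrix},\qquad E=\begin{bmatrix}0&t\\0&0\end{bmatrix},
\]
both the error and our bound equal $\sqrt2\,t$, whereas the other pairing gives $t$.
\end{remark}

\section{Row and Column Selection for the CUR Decomposition}\label{SEC:Sampling}

By Theorem \ref{THM:Char}(v), a sampling scheme succeeds as soon as $C$ and $R$ have rank $k$. For length-based sampling, \cite{HH19,HHStab} obtain this by approximating $AA^*$ and $A^*A$ in norm, using the concentration theorem of Rudelson and Vershynin \cite{RV}. Since only the rank matters, it is enough to count the missing dimensions.

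The argument below is a form of the coupon collector estimate. Following the growth of a random span is a familiar device (see, e.g., \cite{GL}), and the contraction factor, along with the singular value inequality behind it, is that of Strohmer and Vershynin's analysis of the randomized Kaczmarz method \cite{SV}.

\begin{lemma}\label{LEM:Drift}
Let $C$ consist of $d$ columns of $A$ drawn independently, column $a_j$ having probability $q_j\geq\beta^2\|a_j\|_2^2/\|A\|_F^2$, where $\beta>0$. With $\theta=\beta^2\sigma_k(A)^2/\|A\|_F^2$,
\[
\Prob\bigl(\rank(C)<k\bigr)\leq k(1-\theta)^d.
\]
\end{lemma}

\begin{proof}
Summing the hypothesis over $j$ gives $\beta\leq1$, so $\theta\leq1$. Let $H_t$ be the orthogonal complement, within $\Ran(A)$, of the first $t$ columns drawn. Let $D_t=\dim H_t$, and let $\Pi_t$ be the orthogonal projection onto $H_t$. If the next column is $a_j$, then the dimension drops by one when $\Pi_ta_j\neq0$, and is otherwise unchanged. Given the first $t$ draws, a drop therefore has probability
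\[
\sum_{j:\,\Pi_ta_j\neq0}q_j\geq\frac{\beta^2}{\|A\|_F^2}\sum_j\|\Pi_ta_j\|_2^2=\beta^2\frac{\|A^*\Pi_t\|_F^2}{\|A\|_F^2}\geq\theta D_t.
\]
The last step applies $\|A^*x\|_2\geq\sigma_k(A)\|x\|_2$, valid for $x\in\Ran(A)$, to an orthonormal basis of $H_t$. Thus $\E D_{t+1}\leq(1-\theta)\E D_t$. Since $D_0=k$, we get $\Prob(D_d\geq1)\leq\E D_d\leq k(1-\theta)^d$.
\end{proof}

It remains to express this in the parameters of \cite[Section 6]{HH19}. Write $y_+=\max\{y,0\}$.

\begin{theorem}\label{THM:Sampling}
Let $r=\|A\|_F^2/\|A\|_2^2$, $0<\eps<\sigma_k(A)/\|A\|_2$, $0<\delta<1$, and $N=r/(\eps^4\delta)$. Draw $d_1\geq N\log N$ rows and $d_2\geq N\log N$ columns, all independently, from distributions satisfying
\[
p_i\geq\alpha^2\frac{\|A(i,:)\|_2^2}{\|A\|_F^2},\qquad q_j\geq\beta^2\frac{\|A(:,j)\|_2^2}{\|A\|_F^2},
\]
where $\alpha,\beta>0$. Then $\rank(U)=k$ and $A=CU^\dagger R$ with probability at least
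\[
\bigl(1-2e^{-\alpha^2/(3\delta)}\bigr)_+\bigl(1-2e^{-\beta^2/(3\delta)}\bigr)_+.
\]
The same is true after repeated indices are deleted.
\end{theorem}

\begin{proof}
Put $x=\beta^2/\delta$. We claim that $\Prob(\rank(C)<k)\leq2e^{-x/3}$. If $x\leq2$, the right side exceeds $1$. If $x>2$, then $N>1/\delta\geq x>2$. Also,
\[
k\leq\frac{\|A\|_F^2}{\sigma_k(A)^2}<\frac{r}{\eps^2}<\delta N,
\]
so $k<N$ and $\theta>x/N$ in Lemma \ref{LEM:Drift}. The probability in question is thus at most
\[
Ne^{-xd_2/N}\leq N^{1-x}\leq2^{1-x}\leq2e^{-x/3},
\]
as claimed. The same argument applied to $A^*$ handles $R$. Independence and Theorem \ref{THM:Char} now give the conclusion, and deleting repetitions changes neither $\rank(C)$ nor $\rank(R)$.
\end{proof}

\begin{remark}
Theorem \ref{THM:Sampling} is the stability theorem for exact CUR decompositions of \cite{HH19}, with explicit constants and without its extra hypothesis $\eps^2\sqrt\delta<2\min\{\alpha,\beta\}$. Taking $\alpha=\beta=1$ gives the theorem there on sampling by squared lengths. Taking
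\[
\alpha^2=\frac{\|A\|_F^2}{m\max_i\|A(i,:)\|_2^2},\qquad\beta^2=\frac{\|A\|_F^2}{n\max_j\|A(:,j)\|_2^2}
\]
gives the corollary on uniform sampling. The latter applies equally when the indices are drawn from $A+E$, as the uniform distribution does not depend on the entries.
\end{remark}

\end{document}
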